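# How Many Environments Does Efficient Spurious Correlation Removal Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant features can be identifiable from far fewer environments than efficient methods use. We locate the onset of efficient recovery for typical linear-Gaussian instances, in which each environment randomly perturbs all the covariances that invariance leaves free. With $k=o(d)$ invariant dimensions out of $d$, exhaustive search succeeds once the number of environments is much larger than $d/k$. The computational threshold is

$$m_c=\left(\sqrt{d+k^2}-k\right)^2 .$$

With $(1+\varepsilon)m_c$ environments, a polynomial-time algorithm recovers the invariant subspace. With at most $m_c$ environments and $k=d^a$, $0<a<1$, polynomials of degree up to $d^{\Omega(1)}$ have asymptotically trivial error at every sample size. For $a>1/2$, small shifts of size $\gamma$, and $n$ samples per environment, the threshold moves to $m_c(1+d/(n\gamma^2))^2$, again with matching bounds. The lower bounds use no hardness assumption, but they concern low-degree estimators rather than all algorithms.

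## 1 Introduction

Invariant learning compares several environments in order to discard features whose relation to the label is unstable (Arjovsky et al., 2019). Environments are usually the scarce resource. General guarantees ask for about as many environments as there are spurious dimensions (Rosenfeld et al., 2021; Wald et al., 2021), although roughly $2d/k$ generic environments already determine the invariant subspace (Király and Larsen, 2013). Zhou et al. (2026) ask whether computation can obstruct invariant learning when identifiability does not. They construct hard instances from an assumed hard supervised task. This leaves open whether typical Gaussian instances are hard, and where the hardness ends.

We answer both questions in the low-degree model of computation. For $m$ random environments the transition occurs at $m=m_c$, the solution in $(0,d)$ of

$$4mk^2=(d-m)^2 .$$

Below it, low-degree estimators fail even with unlimited data (Theorem 3.5). Above it, a polynomial-time algorithm succeeds (Theorem 5.3).

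| Invariant dimension | Identifiability | Computational threshold $m_c$ |
|---|---|---|
| $1\ll k\ll\sqrt d$ | order $d/k$ | $d-(2+o(1))k\sqrt d$ |
| $k=\sqrt d$ | order $\sqrt d$ | $(\sqrt2-1)^2d$ |
| $\sqrt d\ll k\ll d$ | order $d/k$ | $(1+o(1))(d/2k)^2$ |

For $k\ll\sqrt d$, the familiar requirement of about $d$ environments is therefore statistically unnecessary, yet low-degree estimators cannot avoid it.

We also determine how far diversity and data can substitute for environments. For $k\gg\sqrt d$, an environment with a small shift $\gamma$ and $n$ samples counts as $(1+d/(n\gamma^2))^{-2}$ perfectly observed environments (Corollary 5.4). The critical sample size diverges as $m$ decreases to $m_c$.

There are three technical contributions. The first is a dual certificate, built by integration by parts on the Grassmannian, that gives a sharp estimation bound for a noiseless model with a prior of growing rank. The second is a comparison lemma that carries this bound to polynomials in the raw samples. The third is an estimator that sums matrix products over plane trees. The constant $4$ has the same origin in both bounds: it is the growth rate of the Catalan numbers.

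## 2 Problem Formulation

Let $V_{\rm inv}\subset\mathbb R^d$ have dimension $k$ and orthogonal projector $P$, and put $P^\perp=I-P$. For matrices, $\|\cdot\|$ is the operator norm. A $\mathrm{GOE}(r)$ matrix is a symmetric $r\times r$ matrix with independent entries $\mathcal N(0,(1+\delta_{ij})/r)$ for $i\le j$. We write $\mathrm{Cat}_\ell$ for the $\ell$th Catalan number. Limits are taken as $d\to\infty$.

**Definition 2.1 (Random SC Instance).** Fix a constant $K$, a covariance $K^{-1}I\preceq\Sigma_0\preceq KI$ on $\mathbb R^d\times\mathbb R$, and a shift size $0<\gamma\le1/(16K)$. A *random spurious correlation instance* has $(X,Y)\sim\mathcal N(0,\Sigma_e)$ in environment $e\in\{0,\dots,m\}$, where for $e\ge1$

$$\Sigma_e=\Sigma_0+\gamma\begin{pmatrix}A_e&b_e\\ b_e^\top&0\end{pmatrix},\qquad A_e=G_e-PG_eP,\qquad b_e=P^\perp g_e .$$

Here $G_e\sim\mathrm{GOE}(d)$ and $g_e\sim\mathcal N(0,I/d)$ are independent, conditioned on $\|G_e\|\le3$ and $\|g_e\|\le2$.

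The conditioning gives $\|\Sigma_e-\Sigma_0\|\le8\gamma$. We take $m\le d$ throughout, since $d-k$ of the vectors $b_e$ already span $V_{\rm inv}^\perp$. The conditioning then removes an event of probability $e^{-\Omega(d)}$.

**Remark 2.2 (Relation to the Gaussian SC model).** The law of $(PX,Y)$ is the same in every environment, as in the Gaussian model of Zhou et al. (2026). Every other covariance entry varies, including those between invariant and spurious features. Our $\gamma$ measures diversity in operator norm, whereas theirs is defined coordinatewise.

**Goal and metrics.** The learner knows $k$ and $\gamma$ and sees $n$ independent samples per environment. It *recovers* $V_{\rm inv}$ if it outputs a projector with $\|\hat P-P\|\to0$ in probability. If $n/d\to\infty$, regression on $\hat PX$ then consistently estimates the invariant predictor $w^*\in V_{\rm inv}$, defined by $\mathbb E[Y\mid PX]=\langle w^*,X\rangle$. For lower bounds we use $\mathbb E\|f-P\|_F^2$, which equals $k$ for $f=0$. A *degree-$D$ estimator* is one whose entries are polynomials of degree at most $D$ in the data.

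## 3 The Computational-Statistical Gap

### 3.1 A Samplable Hard Family

**Construction 3.1 (Uniformly Random Invariant Subspace).** Fix $\nu\in(0,1/4]$ and $\rho\in[0,1]$. Draw $V_{\rm inv}$ uniformly. Let $z=h+g$ with independent $h\sim\mathcal N(0,\rho P/k)$ and $g\sim\mathcal N(0,I/d)$, conditioned on $\|z\|\le2$. Apply Definition 2.1 with $K=2$ and

$$\Sigma_0=\begin{pmatrix}I&\nu z\\ \nu z^\top&1\end{pmatrix}.$$

Every $\Sigma_e$ has smallest eigenvalue at least $\lambda_0:=1-2\nu-8\gamma\ge1/4$. The invariant predictor is $w^*=\nu Pz$. For $\rho>0$ it has constant signal-to-noise ratio.

### 3.2 From Samples to a Planted Zero Block

**Lemma 3.2 (Noise Comparison).** Let $f$ be a polynomial of degree at most $D$ in $n$ samples from each $\mathcal N(0,\Sigma_e)$. Let $\Gamma_e$ be independent symmetric matrices with independent $\mathcal N(0,1+\delta_{ij})$ entries for $i\le j$, and let $\sigma^2=\lambda_0^2/(n+D)$. There is a polynomial $\tilde f$ of degree at most $D$ in the matrices $\Sigma_e+\sigma\Gamma_e$ such that, whenever all $\Sigma_e\succeq\lambda_0I$,

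$$\mathbb E\tilde f=\mathbb Ef,\qquad \mathbb E\tilde f^2\le\mathbb Ef^2 .$$

After this replacement, revealing the vectors $b_e$ removes $m$ dimensions and leaves the following problem.

**Definition 3.3 (Zero-Block Model).** Let $P$ be a uniform rank-$k$ projector on $\mathbb R^r$, and let $\beta\in(0,1]$ and $\rho\ge0$. Put $\kappa=1-\sqrt{1-\beta}$ and $\Pi M=M-\kappa PMP$. One observes $\Pi G_1,\dots,\Pi G_m$ and $z=h+g$. Given $P$, the variables $G_e\sim\mathrm{GOE}(r)$, $g\sim\mathcal N(0,I/r)$ and $h\sim\mathcal N(0,\rho P/k)$ are independent.

**Lemma 3.4 (Catalan Bound).** There is an absolute constant $c_0\in(0,1/2)$ with the following property. In Definition 3.3, put $\alpha=k/r$ and $\eta=\max\{\alpha,1/k,\rho\sqrt r/k\}$. Suppose that $\eta\to0$, $1\le D\le\eta^{-c_0}$, and $4\beta^2m\alpha^2\le1$. Then all degree-$D$ estimators $f,f'$ satisfy

$$\mathbb E\|f-P\|_F^2\ge k-(2+o(1))\alpha k,\qquad \mathbb E\|f'-h\|^2\ge\rho-(2+o(1))\rho^2 .$$

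The constant estimator $\alpha I$ has error $k-\alpha k$. The data can thus at most double a negligible gain. The factor is $2=\sum_\ell\mathrm{Cat}_\ell4^{-\ell}$.

### 3.3 Hardness Below the Threshold

**Theorem 3.5 (Low-Degree Hardness).** In Construction 3.1, let $n$ be arbitrary and $r=d-m>0$. Put

$$\eta=\max\left\{\frac kr,\ \frac1k,\ \frac{\rho d}{k\sqrt r}\right\},\qquad \beta=\frac{(n+D)\gamma^2}{(n+D)\gamma^2+\lambda_0^2d}.$$

Suppose that $\eta\to0$, $1\le D\le\eta^{-c_0}$, and $4\beta^2mk^2\le(d-m)^2$.

(a) Every degree-$D$ estimator $f$ satisfies

$$\mathbb E\|f-P\|_F^2\ge k-(2+o(1))k^2/r=(1-o(1))k.$$

(b) If $\rho>0$ and $m=o(d)$, every degree-$D$ estimator $f'$ satisfies

$$\mathbb E\|f'-w^*\|^2\ge(1-2\rho-o(1))\,\mathbb E\|w^*\|^2 .$$

In particular, let $m\le m_c$ and $k=d^a$, with $0<a<1$ if $\rho=0$ and $1/2<a<1$ if $\rho>0$. Then the conclusions hold for every $n$, up to degree $d^{\Omega(1)}$.

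**Remark 3.6 (Comparison with ERM).** The best multiple of the least-squares coefficient $\nu z$ has relative error $1-\rho/(1+\rho)+o(1)$. For small $\rho$, part (b) says that all the environments together can only about double what ERM learns about $w^*$.

Proofs are given in Appendices C.1–C.3.

## 4 Statistical Foundations

Király and Larsen (2013) show that, over $\mathbb C$, counting equations gives the exact condition for generic identifiability. For large $k$ the count is about $2d/k$ environments. We need a finite-sample version.

**Theorem 4.1 (Statistical Learnability).** If $mk/d\to\infty$ and $n\gamma^2\ge d^4$, an exponential-time algorithm recovers $V_{\rm inv}$ in Definition 2.1.

For example, take $k=d^{2/3}$. Exhaustive search succeeds with $d^{1/3}\log d$ environments, while low-degree estimators fail up to $(1/4-o(1))d^{2/3}$. The proof is in Appendix C.7.

## 5 Tractability and the Phase Transition

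### 5.1 The Tree Estimator

We treat two settings together. Each supplies $q\ge2$ estimates $A_e^{(1)},\dots,A_e^{(q)}$ of an $r\times r$ matrix $A_e=G_e-PG_eP$, with $q$ constant.

- **Exact setting.** The covariances are known. Restrict to the orthogonal complement of $b_1,\dots,b_m$, which has dimension $r=d-m$ and contains $V_{\rm inv}$. Rescale $A_e$ by $\sqrt{d/r}$, and set $A_e^{(i)}=A_e$ and $s=\infty$.
- **Sampled setting.** Here $\mathrm{Cov}_0(X)=I$, $n/d\to\infty$, and $n\gamma^2/d\to s\in(0,\infty]$. Take $r=d$. Split each sample into $q$ groups of size $\lfloor n/q\rfloor$. Let $I+\gamma A_e^{(i)}$ be the empirical second moment of $X$ in group $i$.

Write $\tau=\mathrm{tr}/r$, $\alpha=k/r$, and $\bar\alpha=(k+1)/r$. Define

$$L_e(M)=\tau(M)I+\frac{M^\top}{r}-\frac1{q(q-1)}\sum_{i\ne j}A_e^{(i)}MA_e^{(j)} .$$

We analyze these maps without the conditioning in Definition 2.1; Appendix C.4 gives the details. We have $\mathbb E[GMG]=\tau(M)I+M^\top/r$, and $A_e$ is independent of $PG_eP$. Hence

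$$\mathbb EL_e(M)=\bar\alpha J(M),\qquad J(M):=\frac{\mathrm{tr}(PM)P+PM^\top P}{k+1}.\tag{1}$$

Let $T$ be a rooted plane tree whose edges carry distinct environment labels. Set $W_T=I$ if $T$ is a single vertex. If the root edges have labels $e_1,\dots,e_j$ in order, with subtrees $T_1,\dots,T_j$, set

$$W_T=L_{e_1}(W_{T_1})\cdots L_{e_j}(W_{T_j}).$$

Let $F$ be the average of $\bar\alpha^{-\ell}W_T$ over all such trees with $\ell\ge1$ edges and labels in $\{1,\dots,m_1\}$. Since $J(I)=J(P)=P$, independence gives $\mathbb EF=P$.

**Lemma 5.1 (Tree Moments).** Fix $\ell$, and suppose that $\alpha\to0$ and $m_1\alpha^2\to\lambda\in(0,\infty)$. Put $v=(1+1/s)^2+1/(s^2(q-1))$. Then $\mathrm{tr}(PF)/k$ and $\tau(FF^\top)$ have variance $o(1)$, and

$$\mathbb E\,\tau(FF^\top)\le\frac{(v/\lambda)^\ell}{\mathrm{Cat}_\ell}+o(1).$$

If $4\lambda>v$, a constant $\ell$ makes this bound arbitrarily small. A multiple of $F$ then beats the factor $2$ in Lemma 3.4 by any desired constant. Two spectral steps turn this gain into recovery.

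**Lemma 5.2 (Spectral Step).** Let $M\succeq0$ satisfy $\mathrm{tr}(PM)\ge k/2$, and let $H=\sum_eL_e(M)$ be summed over $N\le d$ environments independent of $M$. As $r\to\infty$, with probability $1-o(1)$,

$$\|H-\mathbb E[H\mid M]\|\le C\left(\sqrt{N\tau(M^2)}+\|M\|\right),$$

and the projector $P^+$ onto the top $k$ eigenvectors of $H$ satisfies

$$\|P^+-P\|\le C\,\frac{\sqrt{N\tau(M^2)}+\|M\|}{N\alpha}.$$

The constant $C$ depends only on $q$ and $s$.

### 5.2 The Threshold

**Theorem 5.3 (Polynomial-Time Recovery).** Fix $\varepsilon>0$ and let $k=o(d)$. A polynomial-time algorithm recovers $V_{\rm inv}$ in Definition 2.1 under either of the following conditions.

(a) $4mk^2\ge(1+\varepsilon)(d-m)^2$ and $n\gamma^2\ge d^{C(\varepsilon)}$. The first inequality holds whenever $m\ge(1+\varepsilon)m_c$.

(b) The sampled setting applies and $m\ge(1+\varepsilon)(1+1/s)^2(d/2k)^2$.

**Corollary 5.4 (Phase Transition).** Let $k=d^a$ with $1/2<a<1$. Suppose that $\mathrm{Cov}_0(X)=I$, $\gamma\to0$, and $n\gamma^2/d\to s\in(0,\infty)$. Fix $\varepsilon\in(0,1)$ and put

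$$m^*=m_c\left(1+\frac d{n\gamma^2}\right)^2 .$$

**Super-critical** ($m\ge(1+\varepsilon)m^*$): a polynomial-time algorithm recovers $V_{\rm inv}$.

**Sub-critical** ($m\le(1-\varepsilon)m^*$): on Construction 3.1 with $\nu=\varepsilon/10$, estimators of degree up to $d^{\Omega(1)}$ have error at least $(1-o(1))k$.

Equivalently, when $m/m_c$ is a constant greater than one, the critical sample size per environment is

$$n^*=\frac{d}{\gamma^2\left(\sqrt{m/m_c}-1\right)} .$$

Proofs are given in Appendices C.4–C.6.

**Related Work.** The model is a supervised form of stationary subspace analysis (von Bünau et al., 2009). The lower bound uses the low-degree estimation framework of Schramm and Wein (2022) and the dual-certificate viewpoint of Sohn and Wein (2025). Appendix B gives further comparisons.

## 6 Conclusion

For random linear-Gaussian environments, a polynomial-time upper bound and a low-degree lower bound meet at $(\sqrt{d+k^2}-k)^2$ environments. This can be quadratically more than identifiability requires, and additional samples do not close the gap. It remains open to derive the same threshold from a standard average-case assumption, and to find the constant for anisotropic shifts.

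## A Overview of Appendix

Appendix B discusses earlier work, and Appendix C contains the proofs. We use the Bernstein, Davis–Kahan and Gaussian Poincaré inequalities and the standard norm bounds for Gaussian matrices. We also use the following facts.

**(F1) Hanson–Wright** (see Vershynin, 2018). If $y$ is centered Gaussian with covariance at most $\varsigma^2I$, then with probability at least $1-2e^{-t}$,

$$|y^\top My-\mathbb Ey^\top My|\le C\varsigma^2\left(\sqrt t\,\|M\|_F+t\|M\|\right).$$

**(F2) Asymptotic freeness** (Bai and Yin, 1988; Voiculescu, 1991; Collins and Śniady, 2006). Take finitely many independent matrices. Each is either $\mathrm{GOE}(r)$ or $\sqrt{n/r}\,(Z-I)$, where $Z$ is the empirical second moment of $n$ standard Gaussian vectors and $n/r\to\infty$. As $r\to\infty$, normalized traces of words in these matrices converge in probability to the moments of a free standard semicircular family.

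**(F3) Wick calculus.** Let $y,y'$ be independent standard Gaussians in a Euclidean space. For a polynomial $p$, put

$$\mathcal Hp(y)=\mathbb E_{y'}\,p(y+iy'),\qquad \|p\|_*^2=\mathbb E\|\mathcal Hp(y)\|^2 ,$$

with the Frobenius norm for matrix values. The map $\mathcal H$ sends monomials to Hermite polynomials. Thus monomials are orthogonal, with $\|\prod_i y_i^{a_i}\|_*^2=\prod_i a_i!$. Moreover,

$$p(\theta)=\mathbb E\,\mathcal Hp(y+\theta)=\mathbb E\left[\mathcal Hp(y)\,e^{\langle\theta,y\rangle-|\theta|^2/2}\right]=\left\langle p,e^{\langle\theta,\cdot\rangle}\right\rangle_* .$$

A degree-$D$ polynomial $u$ in Gaussians satisfies $\mathbb Eu^4\le9^D(\mathbb Eu^2)^2$.

**(F4) Pairings.** For a perfect matching $\pi$ of $2L$ points, let $\mathbf t_\pi\in(\mathbb R^n)^{\otimes2L}$ be the indicator that matched indices agree. Inner products of these tensors are nonnegative. Wick's formula for $\mathbb E\|y\|^{4L/2}$ gives

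$$\sum_{\pi'}\langle\mathbf t_\pi,\mathbf t_{\pi'}\rangle=n(n+2)\cdots(n+2L-2).$$

## B Additional Related Work and Positioning

**Environment complexity.** Chen et al. (2022) and Wang et al. (2022) need only logarithmically many and constantly many environments, respectively. Their invariant and spurious features are independent given the label, so the cross-covariance that creates the difficulty here does not vary. The full-rank condition of Zhou et al. (2026) needs at least $d-k+1$ environments.

**Computational barriers.** Gu et al. (2025) prove worst-case NP-hardness for finding an invariant set of coordinates. Zhou et al. transfer hardness from an assumed primitive. Those statements cover all efficient algorithms on specially constructed instances. Ours gives an exact threshold on random instances for a restricted class of estimators.

**Techniques.** The threshold is a noncommutative analogue of the $\sqrt{N/e}$ message-passing threshold for planted clique (Deshpande and Montanari, 2015). Certificates dominated by trees appear in Sohn and Wein (2025), and Fu et al. (2026) use a certificate indexed by histories for the spiked Wigner model. Identity (3) below is a standard Schwinger–Dyson equation, related to the recursions of Collins and Matsumoto (2017). Near-orthogonality of invariant polynomials is used by Kunisky et al. (2024). The additions here are the *reopen* move, which removes the need for additive noise, and the decoding argument that preserves the sharp constant.

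## C Complete Proofs

### C.1 Proof of Lemma 3.2

The mean $\Phi(\Sigma)=\mathbb Ef$ is a polynomial of degree at most $D/2$ in $\Sigma=(\Sigma_e)$. Define $\tilde f(S)=\mathbb E\,\Phi(S+i\sigma\Gamma')$, where $\Gamma'$ is a copy of $\Gamma$. Note that $\Gamma$ is standard Gaussian for the inner product $\frac12\sum_e\mathrm{tr}(H_eH_e')$. Let $\Phi_j(H)$ be the degree-$j$ part of $\Phi(\Sigma+H)$. By (F3),

$$\mathbb E\tilde f(\Sigma+\sigma\Gamma)=\Phi(\Sigma),\qquad \mathbb E\tilde f(\Sigma+\sigma\Gamma)^2=\sum_j\sigma^{2j}\|\Phi_j\|_*^2 .$$

Write the samples as $\Sigma_e^{1/2}y_{ei}$, and write $f=\mathcal Hp(y)$, so that $\mathbb Ef^2=\|p\|_*^2$. Put $\Psi(H)=\Phi(\Sigma+\Sigma^{1/2}H\Sigma^{1/2})$. For $H_e\succeq0$, adding independent $\psi_{ei}\sim\mathcal N(0,H_e)$ to $y_{ei}$ shows that

$$\Psi(H)=\mathbb E\,p(\psi)=\Big\langle p,\ \exp\Big(\tfrac12\sum_{e,i}y_{ei}^\top H_ey_{ei}\Big)\Big\rangle_* .$$

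Both sides are polynomials in $H$, so this holds for all $H$. Hence $\Psi=\mathcal T^*p$, where $\mathcal T$ substitutes $\sum_iy_{ei}y_{ei}^\top$ for $H_e$.

We bound $\mathcal T$ for one environment. Let $u(H)=\langle Q,H^{\otimes j}\rangle$, with $Q$ invariant under the $2^jj!$ symmetries of the pairing $\pi$ of its indices. Then $\|u\|_*^2=2^jj!\,\|Q\|_F^2$. By (F4),

$$\|\mathcal Tu\|_*^2=\sum_{\omega\in S_{2j}}\langle Q,\omega Q\rangle\langle\mathbf t_\pi,\omega\mathbf t_\pi\rangle\le(n+2j)^j\|u\|_*^2 .$$

Tensoring over environments gives $\|\Psi_j\|_*^2\le(n+D)^j\|p_{2j}\|_*^2$ for the homogeneous parts. The map $H\mapsto\Sigma^{-1/2}H\Sigma^{-1/2}$ has norm at most $1/\lambda_0$, so $\|\Phi_j\|_*\le\lambda_0^{-j}\|\Psi_j\|_*$. Therefore $\sigma^{2j}\|\Phi_j\|_*^2\le\|p_{2j}\|_*^2$. Sum over $j$. ∎

### C.2 Proof of Lemma 3.4

**Step 1: the dual equation.** Let $\theta=(\theta_1,\dots,\theta_m)$ be symmetric matrices and let $\psi\in\mathbb R^r$. Use the inner product $\frac r2\sum_e\mathrm{tr}(\theta_e\theta_e')+r\psi^\top\psi'$, for which $(G,g)$ is standard Gaussian. The Taylor coefficients of order at most $D$ of

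$$\mathcal E=\exp\left(\langle(\theta,\psi),(\Pi G,z)\rangle-\tfrac12|(\theta,\psi)|^2\right)$$

span the polynomials of degree at most $D$ in the data. Put

$$w=\exp\Big(-\frac{\beta r}4\sum_e\mathrm{tr}(P\theta_eP\theta_e)+\frac{\rho r}{2\alpha}\psi^\top P\psi\Big).$$

Gaussian integration and (F3) give

$$\mathbb E[\mathcal E\mid P]=w,\qquad \mathbb E[h\mathcal E\mid P]=\frac\rho\alpha P\psi\,w,\qquad \mathbb E[\mathcal Hp(G,g)\,\mathcal E\mid P]=p(\Pi\theta,\psi)\,w .$$

Write $\equiv$ for equality of Taylor coefficients up to order $D$. Consider $U=P$ with $t=2$, and $U=P\psi$ with $t=1$. In each case we will construct a polynomial $p$, not depending on $P$, such that

$$\mathbb E[p(\Pi\theta,\psi)w]\equiv\mathbb E[Uw],\qquad \|p\|_*^2\le(2+o(1))\alpha^2r^{t-1}.\tag{2}$$

This suffices. For the target $x=P$ take $\xi=\mathcal Hp(G,g)$, and for $x=h$ take $\xi=(\rho/\alpha)\mathcal Hp(G,g)$. Then $\mathbb E\langle f,x\rangle=\mathbb E\langle f,\xi\rangle$ for every degree-$D$ estimator $f$. Expanding the square gives

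$$\mathbb E\|f-x\|^2\ge\mathbb E\|x\|^2-\mathbb E\|\xi\|^2,$$

which is the claim.

**Step 2: integration by parts.** Let $\partial_{ic}$ differentiate along the rotation generated by $e_ie_c^\top-e_ce_i^\top$, so that

$$\partial_{ic}P_{uv}=\delta_{ui}P_{cv}-\delta_{uc}P_{iv}+\delta_{vi}P_{uc}-\delta_{vc}P_{ui}.$$

Rotation invariance gives $\mathbb E\sum_c\partial_{ic}(P_{cj}\Phi)=0$ for every smooth $\Phi(P)$. Also $\sum_c\partial_{ic}P_{cj}=k\delta_{ij}-rP_{ij}$. With $\mathcal D_{ij}=\sum_cP_{cj}\partial_{ic}$, we obtain

$$\mathbb E[P_{ij}\Phi]=\alpha\delta_{ij}\,\mathbb E\Phi+\frac1r\,\mathbb E[\mathcal D_{ij}\Phi].\tag{3}$$

The operator $\mathcal D_{ij}$ is a derivation, and

$$\mathcal D_{ij}P_{uv}=P^\perp_{iu}P_{jv}+P^\perp_{iv}P_{ju},$$

$$\frac1r\mathcal D_{ij}w=\Big(-\beta\sum_eP^\perp\theta_eP\theta_eP+\frac\rho\alpha P^\perp\psi\psi^\top P\Big)_{ij}w .$$

**Step 3: diagrams and moves.** A *diagram* has three kinds of objects:

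- $2\ell$ *letters*, each with two ends, grouped into $\ell$ pairs of *twins*;
- $j$ *stubs*, each with one end;
- $t$ labelled *terminals*, each with one end.

The ends are perfectly matched by *links*, and each link is a *wire* or a *slot*. An isomorphism is a bijection of ends that preserves this structure and fixes the terminals.

To evaluate a diagram, give each end an index in $[r]$ and each pair of twins an environment $e$. A letter contributes $(\theta_e)_{uv}$, a stub $\psi_u$, a wire $\delta_{uv}$, and a slot $P_{uv}$. Multiply these factors and sum over everything except the terminal indices. The result $\mathrm{val}(\Delta)$ is homogeneous of degree $2\ell+j$ in $(\theta,\psi)$. Diagrams of degree above $D$ contribute nothing modulo $\equiv$ and are discarded. The rest have at most $D+1$ links.

In both cases $U$ is the value of a diagram with a single slot. We rewrite $\mathbb E[\mathrm{val}(\Delta)w]$ repeatedly. If $\Delta$ has a slot $ab$, apply (3) with $i$ the index of a chosen *active end* $a$, and expand $P^\perp=I-P$. This expresses $\Delta$ as a sum over the following moves. Where two signs appear, the plus sign goes with the wire.

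| Move | Replacement of the slot $ab$ | Factor | Cost |
|---|---|---|---|
| close | wire $ab$ | $\alpha$ | 0 |
| branch | new twins $x,y$; wire $ax_1$; slots $x_2y_1$, $y_2b$ | $-\beta$ | 0 |
| heavy branch | the same, but $ax_1$ is a slot | $\beta$ | 1 |
| cut | new stubs $x,y$; wire or slot $ax$; slot $yb$ | $\pm\rho/\alpha$ | 1 |
| reconnect | choose an end $u$ of another slot $uv$ and delete that slot; wire or slot $au$; slot $bv$ | $\pm1/r$ | 1 |

Now suppose that $\Delta$ has no slots. For a set $S$ of letters, let $\Delta_S$ be obtained by turning every wire that touches $S$ into a slot. Since $P^2=P$,

$$\mathrm{val}(\Delta)(\theta,\psi)=\mathrm{val}(\Delta)(\Pi\theta,\psi)-\sum_{S\ne\emptyset}(-\kappa)^{|S|}\,\mathrm{val}(\Delta_S)(\theta,\psi).$$

Choosing the first term *finishes* the rewriting. Choosing $S$ is a *reopen* move with factor $-(-\kappa)^{|S|}$. Its cost is the number of converted wires, which is at least $|S|$.

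A *run* is a sequence of moves. Its weight is the product of their factors, and its cost $\delta$ is the sum of their costs. Close and branch moves are *regular*, and all others are *irregular*.

It remains to choose the active end. Terminals and stubs are always *marked*. A letter becomes permanently marked once one of its ends lies on a wire or on a link made by an irregular move. The active end is the oldest end that lies on a slot and belongs to a marked object.

Such an end exists whenever there is a slot. Indeed, links and letters decompose a diagram into paths and cycles. Paths have marked endpoints. Every cycle contains a marked letter, because regular moves only preserve or lengthen existing components, and a cycle altered or created by an irregular move contains a link made by that move. Starting from any slot, walk to the first marked object. Unmarked letters have slots at both ends, so we arrive along a slot.

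**Step 4: weights and convergence.** Consider a run of cost $\delta$ that has reached $\ell$ pairs of twins and $\chi$ slots. Let $R$ count its reconnect moves that make a wire. Let $Q\le\delta$ be the total cost of its heavy branches, its reopen moves, and its cuts that make $ax$ a slot. Counting slots gives

$$\#\text{close}=1-\chi+\ell+Q-R .$$

So the run has at most $2\ell+1+\delta$ regular moves. Using $\alpha r=k$ and $\rho/\alpha\le\eta\sqrt r$, we also get

$$|\text{weight}|\le\alpha^{1-\chi}(\alpha\beta)^\ell\,r^{\#\text{cut}/2}\,\eta^\delta .\tag{4}$$

The *schedule* of a run records four things for each irregular move: its type, its cost, the chosen end or set, and the number of regular moves since the previous irregular move. Ends and letters are numbered in order of creation. Each regular move adds a wire, so at most $D+1$ occur in succession. Hence there are at most $(CD)^{2\delta}$ schedules of cost $\delta$.

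A run is determined by its schedule and the binary string of its regular moves. For a given schedule and a given $\ell$, there are therefore at most $2^{2\ell+2+\delta}$ runs.

For $c_0$ small and $d$ large, these counts and (4) show that the absolute weights of all runs, finished or not, have a finite sum. The total weight of runs still unfinished after $N$ moves thus tends to zero as $N\to\infty$. Only finitely many diagrams occur up to isomorphism. Consequently

$$p=\sum_{\text{finished runs}}\text{weight}\cdot\mathrm{val}(\text{final diagram})$$

satisfies the equation in (2). It does not depend on $P$, since final diagrams have no slots.

**Step 5: few runs give the same diagram.** Fix a schedule of cost $\delta$ and a slot-free diagram $\Delta$. Consider the pairs consisting of a finished run with this schedule and an isomorphism $\iota$ from its final diagram onto $\Delta$. We claim that their number is at most

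$$M_\delta=(CD)^{C\delta}.$$

In particular there is at most one pair when $\delta=0$.

We reconstruct the pair from three kinds of hints:

1. the image of the initial stub, if there is one;
2. the images of the ends of all links made by heavy branch, cut and reconnect moves;
3. the positions of the regular moves whose wire is later reopened, together with the image of the non-active end of each such wire.

The first hint has at most $2\delta+1$ values. The second has at most $(2D+2)^{6\delta}$. The third selects at most $\delta$ of at most $D+1+\delta$ moves, and one end for each, so it has at most $(CD)^{2\delta}$ values.

Replay the run, maintaining the image of every object created so far and of every end of a marked object. The schedule and the second hint supply this information at irregular moves. At a reopen move all objects are already marked.

A regular move makes a wire from the active end $a$ to some end $a'$. We know $\iota(a)$, since its object is marked. If the wire is later reopened, the third hint gives $\iota(a')$. Otherwise the wire survives, and $\iota(a')$ is the partner of $\iota(a)$ in $\Delta$. There are two cases.

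- If $\iota(a')$ belongs to the image of an existing object, the move is a close. That object is now marked, and the images of its ends are determined.
- Otherwise the move is a branch and $a'=x_1$. This determines the images of both ends of $x$ and the image of its twin $y$. The letter $y$ is unmarked, so its orientation is not yet needed.

The hints therefore determine the run. At the end every object is marked, so they also determine $\iota$.

**Step 6: the norm.** Fix a schedule $\omega$ and a value of $\ell$. Let $p_{\omega,\ell}$ be the corresponding part of $p$. Suppose that it comes from $N_{\omega,\ell}$ runs, each of absolute weight at most $b$. Their final diagrams all have $j=2-t+2\,\#\text{cut}$ stubs. Place these diagrams on one labelled set of objects. Let $\mathcal G$ be the group that permutes letters, reverses letters, and permutes stubs.

A slot-free diagram on this set is a matching $\mu$ of the letters together with a matching $\pi$ of the ends. Its coefficient tensor is $\mathbf t_\Delta=\mathbf t_\mu\otimes\mathbf t_\pi$, in dimensions $m$ and $r$ respectively. By Wick's formula,

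$$\langle\mathrm{val}(\Delta),\mathrm{val}(\Delta')\rangle_*=r^{-2\ell-j}\sum_{\mathfrak g\in\mathcal G}\langle\mathbf t_\Delta,\mathbf t_{\mathfrak g\Delta'}\rangle .$$

Let $y(\Delta)$ be the sum of the weights over all pairs $(\text{run},\mathfrak g)$ for which $\mathfrak g$ maps the final diagram onto $\Delta$. Then

$$\|p_{\omega,\ell}\|_*^2=\frac{r^{-2\ell-j}}{|\mathcal G|}\Big\|\sum_\Delta y(\Delta)\,\mathbf t_\Delta\Big\|_F^2 .$$

We have $\|y\|_1\le bN_{\omega,\ell}|\mathcal G|$, and Step 5 gives $\|y\|_\infty\le bM_\delta$. Since $r\ge\eta^{-2}$, we have $D^2=o(r)$. By (F4), the Gram matrix of the tensors $\mathbf t_\Delta$ has row sums, and hence norm, at most

$$(1+o(1))\,(m+D)^\ell\,r^{2\ell+(j+t)/2}.$$

Now use $\|y\|_2^2\le\|y\|_1\|y\|_\infty$ and take $b$ from (4) with $\chi=0$. The powers of $r$ that come from cuts cancel. The hypothesis $4\beta^2m\alpha^2\le1$ gives

$$\left(\alpha^2\beta^2(m+D)\right)^\ell\le4^{-\ell}e^{4\alpha^2D^2}=(1+o(1))4^{-\ell}.$$

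Hence, uniformly in $\omega$ and $\ell$,

$$\|p_{\omega,\ell}\|_*^2\le(1+o(1))\,\alpha^2r^{t-1}\,4^{-\ell}\eta^{2\delta}N_{\omega,\ell}M_\delta .$$

Finished runs of cost zero are ballot sequences, so $N_{\emptyset,\ell}\le\mathrm{Cat}_\ell$. Also $M_0=1$. These parts have different degrees and are orthogonal. Their sum therefore has squared norm at most $(2+o(1))\alpha^2r^{t-1}$.

For the remaining parts, use the triangle inequality and the counts of Step 4. Their sum has norm at most

$$\alpha r^{(t-1)/2}\,(D+1)\sum_{\delta\ge1}\left((CD)^C\eta\right)^\delta .$$

This is $o(\alpha r^{(t-1)/2})$ when $c_0$ is small enough, which proves (2). ∎

### C.3 Proof of Theorem 3.5

Apply Lemma 3.2 to each entry of the estimator. For every fixed instance, this preserves the mean and does not increase the second moment. So it does not increase the squared error.

Next we remove the conditioning event $\Omega$. If $\rho>0$, then $\eta\to0$ forces $k\ge\sqrt d$ eventually. In all cases, therefore, $\Pr(\Omega^c\mid P)\le Ce^{-c\sqrt d}$. Under the unconditioned law and given $P$, each entry $u$ of the error is a polynomial of degree at most $D$ in Gaussians. By Cauchy–Schwarz and (F3),

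$$\mathbb E[u^2\mathbf 1_{\Omega^c}]\le C\,3^De^{-c\sqrt d/2}\,\mathbb Eu^2=o(1/d)\,\mathbb Eu^2 .$$

It thus suffices to bound the error under the unconditioned law.

The noisy $X$-block of environment $e\ge1$ is an affine function of $\sqrt\beta\,(A_e+\sigma\sqrt d\,G_e'/\gamma)$, with independent $G_e'\sim\mathrm{GOE}(d)$. Since $\beta=\gamma^2/(\gamma^2+\sigma^2d)$, this matrix has the law of $\Pi G_e$.

Condition on $b_1,\dots,b_m$, and let $B$ be their span. By invariance under rotations that fix $B$ pointwise, $V_{\rm inv}$ is uniform in $B^\perp$. Restrict the matrices $\Pi G_e$ and the vector $z$ to $B^\perp$, and multiply them by $\sqrt{d/r}$. The result is the zero-block model with $\rho d/r$ in place of $\rho$.

The data are affine in this model's observations and in three further groups of variables: the other blocks of the matrices $\Pi G_e$, the component of $g$ in $B$, and the noise on the remaining covariance entries. Given the $b_e$, these are independent of the zero-block model and its hidden variables. Condition on them as well. Compressing an estimator to $B^\perp$ cannot increase its error, so Lemma 3.4 gives (a).

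For (b), we have $r\sim d$, so Lemma 3.4 bounds the squared error for $\nu h$ below by $\nu^2(\rho-2\rho^2-o(1))$. Finally, $\mathbb E\|w^*-\nu h\|^2=\nu^2k/d\to0$ and $\mathbb E\|w^*\|^2\to\nu^2\rho$.

If $m\le m_c$, then $4\beta^2mk^2\le r^2$ for every $n$, and $k/r\le1/(2\sqrt{m_c})$. Moreover $m_c=o(d)$ when $a>1/2$. So $\eta=d^{-\Omega(1)}$ in the stated ranges. ∎

### C.4 Proof of Lemma 5.1

In the sampled setting, put $n'=\lfloor n/q\rfloor$ and write

$$A_e^{(i)}=A_e+E_e^{(i)},\qquad E_e^{(i)}=\gamma^{-1}S_e\left(Z_e^{(i)}-I\right)S_e,\qquad S_e=(I+\gamma A_e)^{1/2}.$$

Here the $Z_e^{(i)}$ are independent empirical second moments of $n'$ standard Gaussian vectors. To drop the conditioning, clip the eigenvalues of $A_e$ to $[-6,6]$ in the formula for $S_e$. This changes nothing on the conditioning event, and (1) then holds exactly. In the exact setting $E_e^{(i)}=0$.

Call a random variable *tame* if each of its moments is bounded uniformly in $d$. The norms $\|A_e^{(i)}\|$ are tame. So are the norms of $L_e$ as a linear map, for both the operator and Frobenius norms. The map $J$ is a contraction for both norms, and $\|J(M)\|_F\le\sqrt k\,\|M\|$.

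Call $W$ a *reduced word* if it is some $W_T$ with a subset of its maps $L_e$ replaced by $J$. View $A_e^{(i)}$ as a function of the underlying standard Gaussians, with values in Frobenius norm. Its derivative has norm at most $r^{-1/2}$ times a tame variable. Here we use $\gamma^2n'\ge cr$, and the fact that Lipschitz spectral functions are Lipschitz in Frobenius norm. The same derivative bound follows for reduced words. By the Poincaré inequality, any reduced words $W,W'$ satisfy

$$\mathrm{Var}\left(\mathrm{tr}(PW)/k\right)+\mathrm{Var}\left(\tau(WW'^\top)\right)=O(1/r).\tag{5}$$

Expand an expression containing $j\le4$ copies of $F$. Group its terms by the tree shapes and the pattern of equal labels. There are $O(1)$ groups. Suppose that in one group $u$ labels occur once and $u'$ labels occur more than once. Integrating out a label that occurs once replaces $L_e$ by $\bar\alpha J$. Since $\bar\alpha\asymp m_1^{-1/2}$ and $u+2u'\le j\ell$, the group has total coefficient

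$$O\left(m_1^{u+u'}\,\bar\alpha^{u}\,(m_1\bar\alpha)^{-j\ell}\right)=O(1).$$

Each variance in the lemma is thus a bounded combination of covariances of the quantities in (5). Both are $O(1/r)$.

Now consider $\mathbb E\tau(FF^\top)$. If $u>0$, one of the two reduced words contains $J$. Its Frobenius norm is then at most $\sqrt k$ times a tame variable, so the group contributes $O(\sqrt\alpha)$.

If $u=0$, we may make three simplifications at cost $o(1)$: replace $A_e$ by $G_e$, replace $S_e$ by $I$, and drop the terms $M^\top/r$. By (F2) and tameness, the expectation converges to its free semicircular counterpart.

Represent this limit on the full Fock space. The matrix $A_e^{(i)}$ corresponds to a vector $x_e^{(i)}$. Vectors with different labels are orthogonal, and $\langle x_e^{(i)},x_e^{(j)}\rangle=1+(q/s)\delta_{ij}$. The tensor

$$\frac1{q(q-1)}\sum_{i\ne j}x_e^{(i)}\otimes x_e^{(j)}$$

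has squared norm $1+2/s+q/(s^2(q-1))=v$.

Walk around the contour of $T$, which visits each edge twice. By induction on $T$, the limit of $W_T$ applied to the vacuum is $(-1)^\ell$ times the product of these tensors, each placed at the two visits of its edge. Indeed, equal labels are adjacent only at leaves, where the term $\tau(I)I$ cancels the contraction, and subtrees with at least one edge have trace zero.

The contour sequence of labels determines the labelled tree. Hence $\mathbb E\tau(W_TW_{T'}^\top)\to v^\ell\,\mathbf 1\{T=T'\}$. There are $(1+o(1))\mathrm{Cat}_\ell\,m_1^\ell$ labelled trees, so

$$\mathbb E\tau(FF^\top)=\frac{v^\ell}{\mathrm{Cat}_\ell\,(m_1\bar\alpha^2)^\ell}+o(1).$$

Since $\bar\alpha\ge\alpha$, the claim follows. ∎

### C.5 Proof of Lemma 5.2

Condition on $M$, and put $\Lambda=\sqrt{N\tau(M^2)}+\|M\|$. The sphere has a $1/4$-net of size $9^r$. It therefore suffices to show, for a fixed unit vector $u$, that $|u^\top(H-\mathbb EH)u|\le C\Lambda$ outside probability $r^{O(1)}e^{-3r}$. Each bound below holds with this probability.

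The vectors $A_eu$ are independent centered Gaussians with covariance at most $2I/r$. By (F1), the sum $\sum_e(A_eu)^\top M(A_eu)$ is within $C\Lambda$ of its mean, and

$$\sum_e\|MA_eu\|^2\le C\Lambda^2.$$

This settles the exact setting.

In the sampled setting, the remaining terms have the form $\sum_eu^\top E_e^{(i)}y_e$. Here $y_e$ is either $MA_eu$ or $ME_e^{(j)}u$ with $j\ne i$. Condition on everything except the matrices $Z_e^{(i)}$. Bernstein's inequality bounds the absolute value of such a sum by

$$\frac C{\gamma n'}\Big(\sqrt{rn'\textstyle\sum_e\|y_e\|^2}+r\max_e\|y_e\|\Big)\le C\Big(\sum_e\|y_e\|^2\Big)^{1/2}.$$

It remains to show that $\sum_e\|ME_e^{(j)}u\|^2\le C\Lambda^2$. With $u_e=S_eu/\|S_eu\|$, we can write

$$\left(Z_e^{(j)}-I\right)u_e=(\chi_e-1)u_e+\sqrt{\chi_e/n'}\,\zeta_e .$$

Here $n'\chi_e$ is chi-squared with $n'$ degrees of freedom, and $\zeta_e$ is an independent standard Gaussian on $u_e^\perp$. Since $n'\ge r$, all the $\chi_e$ are at most $C$.

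The second summand contributes to $E_e^{(j)}u$ a conditionally Gaussian vector with covariance at most $CI/r$. It is handled exactly as $A_eu$ was. For the first summand, the variables $\sqrt{n'}(\sqrt{\chi_e}-1)$ are uniformly subgaussian. Since $N\le r$, its contribution is at most

$$C\gamma^{-2}\|M\|^2\sum_e(\sqrt{\chi_e}-1)^2\le C\|M\|^2\,\frac{N+r}{\gamma^2n'}\le C\|M\|^2 .$$

This proves the first assertion. By (1), $\mathbb EH$ has range $V_{\rm inv}$ and satisfies $\mathbb EH\succeq(N\alpha/2)P$. The Davis–Kahan inequality gives the second. ∎

### C.6 Proof of Theorem 5.3 and Corollary 5.4

Discard environments until $m$ is the least integer that satisfies the hypothesis. In case (a), $m\ge m_c\to\infty$, and minimality gives $(1+\varepsilon)(r+1)^2>4(m-1)k^2$. In both cases it follows that

$$\alpha\to0,\qquad m\alpha^2\to\tfrac14(1+\varepsilon)(1+1/s)^2 .$$

Split the environments into batches of sizes $m_1$, $N$ and $N$, where $N=\lfloor\zeta m\rfloor$. Choose $q$ large and $\zeta>0$ small, so that $\lambda=\lim m_1\alpha^2>v/4$. Let $\varepsilon_1<1/4$ be a small constant, and choose $\ell$ with $(v/\lambda)^\ell/\mathrm{Cat}_\ell<\varepsilon_1^2$. The algorithm has three steps.

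1. Compute $F$ from the first batch. Let $M$ be $(F+F^\top)/2$ with its eigenvalues clipped to $[0,\varepsilon_1/\alpha]$.
2. Let $P_1$ project onto the top $k$ eigenvectors of $\sum_eL_e(M)$, summed over the second batch.
3. Let $\hat P$ project onto the top $k$ eigenvectors of $\sum_eL_e(P_1)$, summed over the third batch.

This takes $O(m^\ell)$ matrix operations.

By Lemma 5.1, with probability $1-o(1)$ we have $\tau(FF^\top)\le\varepsilon_1^2$ and $\mathrm{tr}(PF)=(1+o(1))k$. Then $\tau(M^2)\le\varepsilon_1^2$. The clipped value of a real number $x$ is at least $x-\alpha x^2/\varepsilon_1$, so

$$\mathrm{tr}(PM)\ge\mathrm{tr}(PF)-\varepsilon_1k\ge k/2 .$$

Lemma 5.2 now gives

$$\|P_1-P\|\le C\varepsilon_1\left((N\alpha^2)^{-1/2}+(N\alpha^2)^{-1}\right).$$

The quantity $N\alpha^2$ tends to a positive constant that does not depend on $\varepsilon_1$. For $\varepsilon_1$ small enough, this bound is at most $1/4$, and the eigengap in step 2 is at least $N\alpha/4$. Then $\mathrm{tr}(PP_1)\ge k/2$ and $\tau(P_1^2)=\alpha$. A second application of Lemma 5.2 gives $\|\hat P-P\|=O(\sqrt\alpha)$, with the same eigengap bound. This proves (b), and it proves (a) for exact covariances.

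For (a) with samples, differences of empirical covariances estimate all the $A_e$ and $b_e$ within $\delta=O(\sqrt{d/n}/\gamma)$. An $m\times m$ standard Gaussian matrix has smallest singular value below $x/\sqrt m$ with probability $O(x)$ (Edelman, 1988). Since $m\le d-k$, the matrix $(b_1,\dots,b_m)$ has smallest singular value at least $d^{-2}$ with probability $1-o(1)$.

The true and estimated orthogonal complements therefore have orthonormal bases within $d^{O(1)}\delta$ of each other. The output does not depend on the choice of basis. The polynomial $F$ has constant degree, clipping is 1-Lipschitz in Frobenius norm, and both eigengaps exceed one. So the output changes by at most $d^{O(\ell)}\delta$, which is $o(1)$ when $C(\varepsilon)$ is large enough.

For the corollary, $m_c\sim(d/2k)^2=o(d)$, so the super-critical claim follows from (b). In the sub-critical case, $r\sim d$, $\eta=d^{-\Omega(1)}$, $D=o(n)$, and $\beta\to s/(s+(1-2\nu)^2)$. Hence

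$$\limsup\frac{4\beta^2mk^2}{r^2}\le\frac{1-\varepsilon}{(1-\varepsilon/5)^4}<1,$$

and Theorem 3.5 applies. ∎

### C.7 Proof of Theorem 4.1

Take $r=d$ and $N=\lfloor m/2\rfloor$. Differences of empirical covariances give estimates with $\|\hat A_e-A_e\|=O(d^{-3/2})$. Let $Q$ minimize $\sum_{e\le N}\|Q\hat A_eQ\|_F^2$ over a $d^{-2}$-net of rank-$k$ projectors. Since $PA_eP=0$,

$$\sum_{e\le N}\|QA_eQ\|_F^2=O(Nkd^{-3}).$$

Let $M,M'$ have rank at most $k$ and norm at most one. The quadratic form $A\mapsto\mathrm{tr}(MAM'A)$ has operator norm at most one and Frobenius norm at most $k$. By (F1) with $t=Ckd$, its sum over the $N$ environments is within $Ck(\sqrt{N\alpha}+1)$ of its mean.

The set of such matrices has a $1/8$-net of size $e^{O(kd)}$. Each approximation error is a sum of two matrices of rank at most $k$ and norm at most $1/8$. By bilinearity, the deviation bound holds uniformly after doubling its constant.

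For a fixed rank-$k$ projector $Q'$, equation (1) gives

$$\mathbb E\|Q'A_eQ'\|_F^2=\frac{k^2+k-(\mathrm{tr}\,PQ')^2-\mathrm{tr}(PQ'PQ')}{d}\ge\alpha\,(k-\mathrm{tr}\,PQ').$$

Since $N\alpha\to\infty$, these bounds give $\mathrm{tr}(PQ)=(1-o(1))k$.

Finally, take one spectral step with $M=Q$ on $N$ fresh environments. Lemma 5.2 applies to the exact matrices $A_e$. Using $\hat A_e$ instead changes $H$ by $O(Nd^{-3/2})=o(N\alpha)$. Hence $\|\hat P-P\|=O((N\alpha)^{-1/2})+o(1)\to0$. ∎

**Limitations.** Low-degree lower bounds are evidence of hardness for general algorithms, not a proof of it, and they give wrong predictions in some other models (Jia and Vijayaraghavan, 2026). Our lower bound needs both $k$ and $d/k$ to grow. The exact constant is for isotropic Gaussian shifts, and the exponent in the running time grows as $m$ approaches the threshold.
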